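\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cW}{\mathcal W}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\SB}{\mathrm{SB}}
\newcommand{\GFT}{\mathrm{GFT}}
\newcommand{\Head}{\mathrm{Head}}
\newcommand{\Tail}{\mathrm{Tail}}

\title{Second-Best Gains from Trade in Convex Economies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
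We study gains from trade (GFT) in quasilinear economies with $m$ divisible goods and any number of agents.
Each agent privately knows a concave valuation on a known compact convex set of net trades.
Valuations are independent across agents and integrable, but otherwise arbitrary: goods may be complements, and an agent may both buy and sell.
The second best is the largest expected GFT compatible with Bayesian incentive compatibility, interim individual rationality, and budget balance.
We prove that its worst-case ratio to the first best is $e^{-m}$, up to a factor polynomial in $m$.
In particular, for any fixed number of goods, a constant fraction of the first best is attainable, whatever the number of agents and their priors.
The known half-efficiency theorems concern pairwise trades with additive values.
Our main step handles nonlinear valuations, by placing the trades that vary quickly with an agent's type on top of a background trade that varies slowly.
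Convexity cannot be dropped: with one good and one nonconvex agent, the ratio can be exponentially small in the number of agents.
We also show that a subsidy of $m$ times the first best always buys full efficiency, that no smaller multiple does, and we find the limiting subsidy--efficiency frontier as $m$ grows.
\end{abstract}

\tableofcontents

\section{Introduction}

The classical model of a market has a few divisible goods and many agents with convex preferences and technologies.
If everything is publicly known, competitive prices realize all gains from trade (GFT), an outcome called the \emph{first best}.
Hurwicz observed that agents with private information have no reason to behave competitively~\cite{Hur72}.
Myerson and Satterthwaite showed that other trading rules do not solve the problem: already for one buyer and one seller, voluntary and self-financed trade is generally inefficient~\cite{MS83}.
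The most that such trade can achieve is the \emph{second best}.

The size of this loss has recently been determined for markets made of pairwise trades.
The second best is at least half of the first best in bilateral trade, and this is tight~\cite{LQRW26}.
Bei, Li, Wu, and Zhou~\cite{BLWZ26} and Liu, Qin, and Wang~\cite{LQW26} proved the same bound for matching markets.
Bergemann, Cai, Wang, Wu, and Xu~\cite{BCWWX26} extended it to multi-dimensional types whose values add up across trades.

A classical economy is neither pairwise nor additive.
A producer may need several inputs at once, buy each from a thousand small suppliers, and value the total nonlinearly.
When many parties must cooperate, private information can destroy almost all surplus, as it does for public goods~\cite{Rob89,MP90}.
Limit theorems for large economies~\cite{GP92} do not exclude this, because they fix the priors and make every agent small.
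We therefore ask:
\begin{quote}
\emph{Does every convex economy retain a fraction of its first-best GFT that is independent of the priors and of the number of agents?}
\end{quote}
For quasilinear utilities and independent private values the answer is yes.
The fraction is governed by the number of goods.

\subsection{Our results}

A \emph{convex economy} has $m$ goods, in addition to money, and $n$ agents.
Agent $i$ has a known compact convex set of net trades containing $0$, and a private continuous concave valuation on it.
Valuations are independent across agents and integrable.
Write $\FB$ for the expected first-best GFT.
Write $\SB$ for the best expected GFT of a mechanism that is Bayesian incentive compatible (BIC), interim individually rational (IR), and budget balanced at every report profile.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that every convex economy with $m$ goods satisfies
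\[
 \SB\ \ge\ c\,(m+1)^{-17}e^{-m}\,\FB .
\]
No guarantee larger than $(m+1)e^{-m}$ holds for all such economies.
\end{theorem}

Thus each additional good costs asymptotically a factor $e$ in the worst case, and the guarantee does not deteriorate with the number of agents.
The lower bound is the main contribution.
We are not aware of an earlier positive guarantee for this class that is independent of $n$ and the priors.
The upper bound is a direct $(m+1)$-party extension of a bilateral example of Blumrosen and Mizrahi~\cite{BM16}.
The same example shows that one nonconvex agent can reduce the ratio to about $ne^{1-n}$ with a single good.

The proof also applies to economies with arbitrarily many goods in which every feasible trade splits into deals among at most $k$ agents.
There it gives a guarantee of $k^{-O(k)}$ (Corollary~\ref{cor:local}).

\paragraph{Subsidized economies.}
Following~\cite{BLWZ26}, let $\gamma_m(\delta)$ be the worst-case efficiency of $m$-good convex economies when the expected deficit may reach $\delta\FB$.
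We show that $\gamma_m(\delta)=1$ exactly when $\delta\ge m$.
For $\lambda\in(0,1]$ we show that
\[
 \gamma_m(\lambda m)\ \ge\ \lambda\bigl(1+\ln(1/\lambda)\bigr),
\]
with equality in the limit $m\to\infty$ (Theorem~\ref{thm:subsidy}).

\paragraph{Scope.}
These are existence results, and they give no efficient algorithm.
The constant $c$ is small and the exponent $17$ is not optimized.
In particular, we do not recover the constant $1/2$ at $m=1$.

\subsection{Technical overview}

We start from the Markov-chain view of the dual program in~\cite{BCWWX26}.
A dual solution gives each agent a Markov chain on her types and a virtual valuation.
Her true valuation is the average of her virtual valuation after a geometric number of steps, which we call her \emph{depth}.
To bound the dual objective from below, we may evaluate each agent at any depth, provided that she is present only with a probability that decays exponentially in that depth.

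With additive values, trades with absent partners are simply dropped.
This fails for nonlinear valuations.
When the small suppliers of a large producer are deep, nearly all of them are absent, and the producer receives a sliver of her bundle.
Virtual valuations are differences of concave functions, so her virtual value for a sliver says nothing about the whole.
To recover her true value, she must receive the \emph{same lottery over bundles} at every depth.
We split depths at a threshold $D=O(m^3)$ and treat the two ranges differently.

\begin{itemize}[leftmargin=*]
\item \textbf{The head, via the geometry of $\R^m$.}
A $1/\mathrm{poly}(m)$ sample of the agents can receive independent depths up to $D$.
We show that this sample, together with only $m+1$ further agents, carries a $1/\mathrm{poly}(m)$ share of any trade.
We couple the depths of these $m+1$ agents so that their sum is nearly constant.
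This is where the factor $e^{-m}$ arises.

\item \textbf{The tail, via slowly varying background trade.}
We view each type as the end of a path of the chain.
An agent's expected virtual value is then proportional to the expected value she assigns to the last \emph{change} in her bundle along the path.
We build one reference trade out of layers, where layer $\ell$ averages over about $2^\ell$ past types.
At each depth, the deep agents receive their reference bundles exactly.
All other agents receive the slow layers in full, and the fast layers only in deals with a deep agent.
In expectation, the fast part is a tiny relative perturbation of the slow part, so concavity makes its effect tiny.
The errors decay geometrically in the depth and do not depend on $n$.
\end{itemize}

\subsection{Related work}

\paragraph{Bilateral trade and matching markets.}
Deng, Mao, Sivan, and Wang~\cite{DMSW22} first showed that bilateral trade admits a constant fraction of the first best.
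Babaioff, Rubinstein, Tan, and Wang~\cite{BRTW26} did so for matching markets.
The sharp constant is due to~\cite{LQRW26,BLWZ26,LQW26,BCWWX26}.
Cai, Goldner, Ma, and Zhao~\cite{CGMZ21} and Rubinstein, Tan, and Zhou~\cite{RTZ26} treat constrained-additive or XOS buyers, with independent items and a single agent on one side of the market.
The theorems of~\cite{BLWZ26,BCWWX26} allow arbitrary downward-closed constraints, so their models and ours are incomparable.

\paragraph{Large economies and subsidies.}
Asymptotic efficiency is known for replicated exchange economies~\cite{GP92} and for large double auctions~\cite{RSW94}, including some with several kinds of goods and substitutes preferences~\cite{SHA18}.
Our bounds make no thickness assumption.
The worst-case deficit of efficient dominant-strategy mechanisms is studied in~\cite{LHB26,Yen26}.
The Bayesian subsidy--efficiency frontier was introduced, and determined for matching markets, in~\cite{BLWZ26}.

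\paragraph{Relation to earlier techniques.}
Flow duality is due to Cai, Devanur, and Weinberg~\cite{CDW21}, with a two-sided form in~\cite{BCWZ17}.
Lemmas~\ref{lem:dual} and~\ref{lem:test} are a discrete-time version of the recovery identity, density bound, and thinning argument of~\cite{BCWWX26}.
Our coupling of depths is a multi-party analogue of their antithetic clocks and of the Beta contraction of~\cite{BLWZ26}; couplings with nearly constant sum are studied in~\cite{WW11}.
The sampling lemma uses Lewis's change of coordinates~\cite{Lew78}, as in $\ell_1$ row sampling~\cite{CP15}, and our damping of overloaded agents is in the spirit of contention resolution~\cite{CVZ14}.
The layered background trade and the tail bound are, to our knowledge, new.

\paragraph{Organization.}
Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:dual} the dual program.
Section~\ref{sec:lower} proves the lower bound in Theorem~\ref{thm:main} and gives applications.
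Section~\ref{sec:subsidy} treats subsidies and proves the upper bound.
Section~\ref{sec:conclusion} concludes, and the appendix passes from finite to general priors.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model and benchmarks}

Agent $i\in[n]$ has a compact convex set $X_i\subseteq\R^m$ of net trades, with $0\in X_i$ and $m\ge1$.
The set of \emph{feasible trades} is
\[
 \cY:=\Bigl\{y\in\textstyle\prod_iX_i:\ \sum_iy_i=0\Bigr\}.
\]
Let $V_i$ be the set of continuous concave functions on $X_i$ that vanish at $0$, with the supremum norm.
The valuations $v_i\in V_i$ are drawn independently from known Borel priors with $\E\|v_i\|<\infty$.
An agent's utility is her value minus her payment, and
\[
 \FB:=\E\Bigl[\max_{y\in\cY}\sum_iv_i(y_i)\Bigr].
\]

A mechanism maps reports measurably to a lottery over $\cY$ and to integrable payments of either sign.
Its GFT is $\E\sum_iv_i(y_i)$ under truthful reporting.
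Let $U_i(v_i;v_i')$ be the expected utility of agent $i$ when she has valuation $v_i$, reports $v_i'$, and the others are truthful.
The mechanism is \emph{BIC and interim IR} if
\[
 U_i(v_i;v_i)\ \ge\ \max\{0,U_i(v_i;v_i')\}
\]
for all $v_i,v_i'$ in a set of prior probability one, which is her set of permitted reports.

For $\delta\ge0$, let $\SB_\delta$ be the supremum of GFT over such mechanisms whose expected total payment is at least $-\delta\FB$.
Let $\gamma_m(\delta)$ be the infimum of $\SB_\delta/\FB$ over all convex economies with $m$ goods and $\FB>0$.

We have $\SB=\SB_0$ by a standard transformation~\cite{BN09,BCWZ17}.
For $n\ge2$, rebate any expected surplus, let $q_j(v_j)$ be the resulting interim payments, and charge agent $i$ the amount $q_i-\frac1{n-1}\sum_{j\ne i}(q_j-\E q_j)$.
These charges preserve the interim payments and always sum to zero.

Throughout, $a^{\pm}:=\max\{\pm a,0\}$, and $O(\cdot)$ hides only absolute constants.
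We set
\[
 k:=m+1,\qquad M:=4k,\qquad s:=1-1/M .
\]
We will use that $s\ge7/8$, that $(1-2/M)^k\ge1/2$, and that $(1-2/M)/s\le 1-1/M$.

\subsection{Prices and deals}

Concavity gives $v_i(\kappa x_i)\ge\kappa v_i(x_i)$ for $\kappa\in[0,1]$.
We use this repeatedly.

\begin{lemma}\label{lem:deals}
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $x$ maximizes $\sum_iv_i(x_i)$ over $\cY$, then some $p\in\R^m$ satisfies $v_i(x_i)\ge p\cdot x_i$ for all $i$.
\item If $x_1,\dots,x_N\in\R^m$ sum to zero, then $(1,\dots,1)$ is a sum of at most $N$ vectors $\sigma\in\R^N_{\ge0}$, each with $\sum_i\sigma_ix_i=0$ and at most $k$ nonzero coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider maximizing $\sum_i\kappa_iv_i(x_i)$ over $\kappa\in[0,1]^n$ subject to $\sum_i\kappa_ix_i=0$.
The all-ones vector is optimal, because $\sum_i\kappa_iv_i(x_i)\le\sum_iv_i(\kappa_ix_i)\le\sum_iv_i(x_i)$.
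If $p$ is an optimal multiplier of the constraint, then the all-ones vector maximizes $\sum_i\kappa_i(v_i(x_i)-p\cdot x_i)$ over the cube.

(b) The extreme rays of the cone $\{\sigma\ge0:\sum_i\sigma_ix_i=0\}$ have at most $m+1$ nonzero coordinates.
Apply Carath\'eodory's theorem for cones.
\end{proof}

A \emph{deal} is a nonempty set $C$ of at most $k$ agents.
Grouping the vectors in (b) by support, every feasible trade $x$ has \emph{shares} $\sigma_{C,i}\ge0$ such that
\begin{equation}\label{eq:shares}
 \sum_{i\in C}\sigma_{C,i}x_i=0\quad\text{for every deal }C,
 \qquad
 \sum_{C\ni i}\sigma_{C,i}=1\quad\text{for every agent }i.
\end{equation}
Executing $C$ gives each member $i$ the bundle $\sigma_{C,i}x_i$.

\section{The Second-Best Program and Its Certificates}\label{sec:dual}

\subsection{Reduction to finite-support priors}

\begin{proposition}\label{prop:finite}
Fix the sets $X_i$ and numbers $\gamma,\delta\ge0$.
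If $\SB_\delta\ge\gamma\FB$ for all finite-support priors, then the same holds for all priors.
\end{proposition}

The proof is in Appendix~\ref{app:finite}.
For the lower bounds we may thus assume that agent $i$ has a finite type set $T_i$.
Her prior is a positive row vector $f_i$, and type $\tau$ has valuation $v_i(\tau,\cdot)$.
Let $f$ be the product prior.
A matrix indexed by $T_i$ acts on the type argument of a function: $Kg(\tau,y)=\sum_{\tau'}K(\tau,\tau')g(\tau',y)$.

\subsection{Certificates and the depth test}

\begin{definition}
A \emph{certificate} consists of a number $z\in(0,1]$, stochastic matrices $K_i$ on $T_i$, and continuous functions $\varphi_i(\tau,\cdot)$ on $X_i$ that vanish at $0$, such that, with $\beta:=s+z/M$,
\begin{equation}\label{eq:cert}
 f_iK_i\le f_i/\beta,\qquad K_i\varphi_i=M(v_i-sK_iv_i).
\end{equation}
Its \emph{virtual surplus} is $\Pi:=\E_{t\sim f}\max_{y\in\cY}\sum_i\varphi_i(t_i,y_i)\ge0$.
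\end{definition}

\begin{lemma}\label{lem:dual}
$\SB_\delta$ is at least the infimum of $\bigl(\Pi+(1-z)\delta\FB\bigr)/z$ over all certificates.
\end{lemma}

\begin{proof}
Attach a multiplier $\alpha\ge0$ to the budget constraint.
Attach $\lambda_i(\tau,\tau')\ge0$ to the constraint that $\tau$ does not imitate $\tau'\ne\tau$, and $\lambda_i(\tau)\ge0$ to the IR constraint of $\tau$.
The payments drop out of the Lagrangian exactly when
\begin{equation}\label{eq:flow}
 \lambda_i(\tau)+\sum_{\tau'}\lambda_i(\tau,\tau')=\alpha f_i(\tau)+\sum_{\tau'}\lambda_i(\tau',\tau)
 \qquad\text{for all }i,\tau.
\end{equation}
By Farkas' lemma, the infimum of the Lagrangian over such multipliers is the GFT of the allocation rule if suitable payments exist, and $-\infty$ otherwise.
The rule enters only through finitely many interim values, which range over a compact convex set.
By the minimax theorem, $\SB_\delta$ is the infimum over multipliers of the maximum of the Lagrangian.

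Fix the multipliers and put $z:=1/(1+\alpha)$.
Let $A_i$ be the matrix with zero row sums and off-diagonal entries $A_i(\tau,\tau')=z\lambda_i(\tau',\tau)/f_i(\tau)$.
Put $\varphi_i:=(I-A_i)v_i$.
Collecting terms with~\eqref{eq:flow}, the Lagrangian is $z^{-1}\E\sum_i\varphi_i(t_i,y_i)+\alpha\delta\FB$.
Its maximum is the stated expression.

Since $A_i$ is a Markov generator, $K_i:=M(MI-A_i)^{-1}$ is stochastic.
The identity $K_iA_i=M(K_i-I)$ gives the second part of~\eqref{eq:cert}.
By~\eqref{eq:flow}, $f_iA_i\le(1-z)f_i$, so $f_i(MI-A_i)\ge M\beta f_i$.
Multiplying on the right by $K_i$ gives the first part.
\end{proof}

Fix a certificate from now on.
Telescoping~\eqref{eq:cert} gives, for every $D\ge0$,
\begin{equation}\label{eq:recover}
 v_i-s^DK_i^Dv_i=\frac1M\sum_{a=1}^Ds^{a-1}K_i^a\varphi_i,
 \qquad
 s^DK_i^Dv_i=\frac1M\sum_{a>D}s^{a-1}K_i^a\varphi_i .
\end{equation}
Both~\eqref{eq:cert} and~\eqref{eq:recover} remain true if the same type-independent price is subtracted from $v_i$ and $\varphi_i$.

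A \emph{depth} is a random variable $d\in\{0,1,2,\dots\}\cup\{\bot\}$, where $\bot$ means that the agent is absent.
Its \emph{cost} is $\sum_{a\ge0}\Pr[d=a]\beta^{-a}$.
We often bound it using $\beta\ge s$.

\begin{lemma}[Depth test]\label{lem:test}
Let the types $t_i\sim f_i$ and depths $d_i$ be mutually independent, and let every depth have cost at most $1$.
Then the probability space can be extended by a profile $\tau\sim f$ such that, given all the original variables, $\tau_i\sim K_i^{d_i}(t_i,\cdot)$ whenever $d_i\ne\bot$.
Consequently, every random $y\in\cY$ on the original space with $y_i=0$ for absent agents satisfies
\[
 \E\sum_{i:\,d_i\ne\bot}K_i^{d_i}\varphi_i(t_i,y_i)\le\Pi,
 \qquad
 \E\sum_{i:\,d_i\ne\bot}K_i^{d_i}v_i(t_i,y_i)\le\FB .
\]
\end{lemma}

\begin{proof}
The vector $f_i-\sum_a\Pr[d_i=a]f_iK_i^a$ is nonnegative by~\eqref{eq:cert} and has mass $\Pr[d_i=\bot]$.
Draw $\tau_i$ from its normalization if $d_i=\bot$, and from $K_i^{d_i}(t_i,\cdot)$ otherwise, using fresh randomness for each agent.
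Then $\tau\sim f$, and the two expectations equal $\E\sum_i\varphi_i(\tau_i,y_i)$ and $\E\sum_iv_i(\tau_i,y_i)$.
\end{proof}

\section{The Number of Goods Bounds the Loss}\label{sec:lower}

A \emph{plan} consists of a finite probability space $(\Omega,P)$ of \emph{scenarios} and random variables $t\sim f$, $x\in\cY$, and $p\in\R^m$ on it, with $v_i(t_i,x_i)\ge p\cdot x_i$ for all $i$ in every scenario.
By Lemma~\ref{lem:deals}(a), the first best is a plan.
Scaling each $x_i$ by a factor in $[0,1]$ gives another plan, as long as the result is feasible.
For a plan and an integer $D$, define
\[
 G:=\E\sum_iv_i(t_i,x_i),\qquad
 \Tail_D:=s^D\,\E\sum_iK_i^Dv_i(t_i,x_i),\qquad
 \Head_D:=G-\Tail_D .
\]
We first find a valuable plan whose head is controlled by the certificate.
We then control the tail of every plan.

\subsection{The head bound}

\begin{lemma}[A sample and $k$ more agents]\label{lem:sample}
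Let $x_1,\dots,x_n\in\R^m$ sum to zero, and let $Z$ contain each index independently with probability $\theta\in(0,1)$.
From $Z$ and a finite amount of independent randomness one can choose $\kappa\in[0,1]^n$ such that $\sum_i\kappa_ix_i=0$, at most $k$ indices outside $Z$ have $\kappa_i>0$, and $\E\kappa_i\ge\theta^2/(648m^2)$ for every $i$.
\end{lemma}

\begin{proof}
Work in the span of the $x_i$, of dimension $m'\le m$.
Apply a linear map $A$ of largest determinant subject to $\sum_i\|Ax_i\|\le m'$, and rename $Ax_i$ as $x_i$.
Let $\bar x_i:=x_i/\|x_i\|$, with $\bar x_i:=0$ if $x_i=0$.
The first-order condition gives $\sum_ix_i\bar x_i^{\top}=I$, and $\sum_i\|x_i\|\le m$.

Call $i$ \emph{heavy} if $\|x_i\|>\theta/(80m)$, and \emph{light} otherwise.
Put $\xi_i:=1$ for heavy $i$ and $\xi_i:=\1\{i\in Z\}/\theta$ for light $i$.
The sums
\[
 q:=\sum_i\xi_ix_i,\qquad H:=\sum_i\xi_ix_i\bar x_i^{\top}
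\]
have means $0$ and $I$.
Fix $j$ and condition on $\xi_j>0$.
Then $\|q\|^2$ and the squared Frobenius norm $\|H-I\|_F^2$ each have expectation at most
\[
 \sum_{i\text{ light}}\frac{\|x_i\|^2}{\theta}+\frac1{(80m)^2}\le\frac1{40}.
\]
By Markov's inequality, the event $\{\|q\|\le\frac14,\ \|H-I\|_F\le\frac12\}$ has conditional probability at least $1/2$.
On this event put
\[
 \kappa_i':=\tfrac\theta2\,\xi_i\bigl(1-\bar x_i^{\top}H^{-1}q\bigr)\in\bigl[\tfrac14\theta\xi_i,\tfrac34\theta\xi_i\bigr],
\]
and otherwise put $\kappa':=0$.
Then $\sum_i\kappa_i'x_i=0$ and $\E\kappa_j'\ge\theta/8$.

Now merge the light vectors $\kappa_i'x_i$ into their sum.
Together with the heavy vectors $\kappa_i'x_i$, this leaves at most $N:=\lfloor81m^2/\theta\rfloor$ vectors.
Decompose them by Lemma~\ref{lem:deals}(b), pad with zeros to $N$ terms, and pick one term uniformly.
Let $\kappa_i$ be $\kappa_i'$ times the corresponding coordinate of that term.
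At most $k$ heavy indices remain, every remaining light index lies in $Z$, and $\E\kappa_j\ge\theta/(8N)$.
\end{proof}

Let $D\ge Mk$.
On $\{1,\dots,D\}$ define
\[
 \mu(a):=\frac{s^{a-1}}{M(1-s^D)},\qquad
 \rho(a):=\Bigl(1-\frac2M\Bigr)\frac{s^{2a-1}}M+\frac{s^a}{MD}.
\]
The probability distribution $\mu$ is the law of depth that~\eqref{eq:recover} requires.
The measure $\rho$ is one that the depth test can afford.
They satisfy
\begin{equation}\label{eq:murho}
 \frac{s^{a-1}}M\le\mu(a)\le\frac{2s^a}M,\qquad \sum_a\rho(a)s^{-a}\le1-\frac1M .
\end{equation}

\begin{lemma}[Coupled depths]\label{lem:couple}
Let $\chi:=\bigl(30\sqrt k\,e^k(k+2)^2D^2\bigr)^{-1}$.
For every $j\le k$ there is a distribution $Q_j$ on $\{1,\dots,D\}^j$ whose marginals all equal $\mu$ and which satisfies $\chi Q_j\le\rho^{\otimes j}$.
\end{lemma}

\begin{proof}
Let $R:=M(k-1)$.
Draw $(a_1,\dots,a_k)$ uniformly from the $\binom Rk$ vectors of positive integers with sum at most $R$.
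Each coordinate has law $\mu_1(a)=\binom{R-a}{k-1}/\binom Rk$.
Here $\mu_1(1)=k/R$, and on the support $\mu_1(a+1)/\mu_1(a)=1-\frac{k-1}{R-a}\le s$.
Hence $k\mu_1\le\frac{k^2}{k-1}\mu\le(k+2)\mu$.
It follows that $\mu_2:=\frac12((k+2)\mu-k\mu_1)$ is a probability distribution, and $\mu_2\le(k+2)D\rho$ by~\eqref{eq:murho}.

Every vector that can be drawn satisfies $\prod_i\rho(a_i)\ge\frac12M^{-k}s^{2R}\ge\frac12M^{-k}e^{-2k}$, since $R\le(M-1)k$ and $s^{M-1}\ge1/e$.
Using $k!\le e\sqrt k\,(k/e)^k$, we get
\[
 \binom Rk\prod_i\rho(a_i)
 \ge\frac{((M-1)(k-1))^k}{k!}\cdot\frac{e^{-2k}}{2M^k}
 \ge\frac{s^k(1-1/k)^k}{2e\sqrt k}\,e^{-k}
 \ge\frac{e^{-k}}{30\sqrt k}.
\]
Append two independent draws from $\mu_2$ and permute the $k+2$ coordinates uniformly.
The resulting law has marginals $\mu$ and is at most $\chi^{-1}\rho^{\otimes(k+2)}$.
Since $\rho$ has mass at most $1$, its projection on $j$ coordinates is as required.
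\end{proof}

\begin{proposition}[Head bound]\label{prop:head}
For every $D\ge Mk$ there is a plan with $G\ge\FB/(2592m^2D^2)$ and $\Head_D\le\Pi/\chi$.
\end{proposition}

\begin{proof}
Let $\theta:=1/(2D)$.
Apply Lemma~\ref{lem:sample} to the first-best trade $x^*(t)$, and let $x_i:=\kappa_ix_i^*$.
This is a plan under the first-best prices, and
\[
 G\ge\E\sum_i\kappa_i\bigl(v_i(t_i,x_i^*)-p\cdot x_i^*\bigr)\ge\frac{\theta^2}{648m^2}\,\FB .
\]

We generate $Z$ together with depths.
Independently, each agent is in $Z$ with depth $a$ with probability $\theta\mu(a)$, is outside $Z$ with depth $a$ with probability $\rho(a)$, and is otherwise outside $Z$ and absent.
By~\eqref{eq:murho}, the cost is at most $2\theta D/M+1-1/M=1$.

Condition on $(t,Z,\kappa)$ and let $C:=\{i\notin Z:\kappa_i>0\}$.
The members of $C$ have depth vector $a$ with probability at least $\rho^{\otimes|C|}(a)$.
By Lemma~\ref{lem:couple}, we can \emph{accept} with a probability depending on these depths so that the event ``accepted with depth vector $a$'' has probability exactly $\chi Q_{|C|}(a)$.
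We reject if a member of $C$ is absent.
Execute $x$ on acceptance, and no trade otherwise.

Acceptance has probability $\chi$, and given acceptance, every agent with $\kappa_i>0$ has depth law $\mu$.
Lemma~\ref{lem:test} and~\eqref{eq:recover} therefore give $\chi\,\Head_D/(1-s^D)\le\Pi$.
\end{proof}

\subsection{From head and tail to the guarantee}

\begin{proposition}[Tail bound]\label{prop:tail}
Suppose that $\Pi\le\FB$.
Let $\ell_0\ge1$ be an integer and let $D:=2M(k+3)\ell_0$.
Every plan satisfies
\[
 \Tail_D\le O(k^22^k)\,\frac\Pi z+O(k^52^{k-\ell_0})\,\FB .
\]
\end{proposition}

We prove this in Section~\ref{sec:tail}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
By Proposition~\ref{prop:finite} and Lemma~\ref{lem:dual}, it suffices to show that $\FB\le O(k^{17}e^k)\Pi/z$ for every certificate.
We may assume $\Pi\le\FB$.
Take $\ell_0=c_1k$, so that $Mk\le D\le20c_1k^3$.
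Adding the two bounds for the plan of Proposition~\ref{prop:head} gives
\[
 \frac{\FB}{2592m^2D^2}\le\frac\Pi\chi+O(k^22^k)\frac\Pi z+O(k^52^{(1-c_1)k})\,\FB .
\]
For a sufficiently large absolute constant $c_1$, the last term is at most half the left side for all $k\ge2$.
Since $m^2D^2=O(k^8)$, $1/\chi=O(k^9e^k)$, and $z\le1$, the claim follows.
\end{proof}

\subsection{Proof of the tail bound}\label{sec:tail}

Fix a plan and shares $\sigma_{C,i}(\omega)$ satisfying~\eqref{eq:shares} in each scenario $\omega$.
Assume $\Pi\le\FB$.
The building blocks of our trades are quarters of planned bundles.
Their value to a type $\tau$, net of price, is
\[
 u_i(\tau,\omega):=v_i\bigl(\tau,\tfrac14x_i(\omega)\bigr)-\tfrac14\,p(\omega)\cdot x_i(\omega).
\]
It is nonnegative when $\tau=t_i(\omega)$.

\paragraph{Step 1: later types cannot dislike a block too much.}

\begin{lemma}\label{lem:neg}
For every $a\ge0$, \ $s^a\,\E\sum_i(K_i^au_i^-)(t_i,\omega)\le9aM\,\FB$.
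\end{lemma}

\begin{proof}
Both sides vanish at $a=0$, so let $a\ge1$.
Independently of each other and of $\omega$, make each agent a \emph{helper} with probability $1-2/M$, a \emph{target} with a probability at most $1/M$ specified below, and absent otherwise.
Call a target $i$ \emph{servable} if her shares in the deals whose other members are all helpers sum to at least $1/4$.
Given $\omega$, this sum lies in $[0,1]$ and has mean at least $1/2$.
So she is servable with probability at least $1/4$.

We can serve any set of servable targets by scaling down and executing these deals.
Each served target then gets exactly $x_i/4$, each helper gets a fraction of her planned bundle, and everyone else gets $0$.
Call this trade $y$.
Let $g_i(\tau):=v_i(\tau,y_i)-p\cdot y_i$.
Then $g_i(t_i)\ge0$, and the price terms cancel in the sum over agents.

First give helpers depth $0$.
Let an agent be a target with probability $s^a/M$, and give targets depth $a$.
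Draw $\tau$ as in Lemma~\ref{lem:test}, and serve the servable targets with $u_i(\tau_i,\omega)>0$.
Since $\tau\sim f$ and $y$ is feasible,
\begin{equation}\label{eq:pos}
 \FB\ge\E\sum_ig_i(\tau_i)\ge\frac{s^a}{4M}\,\E\sum_i(K_i^au_i^+)(t_i,\omega).
\end{equation}

Next give helpers depth $1$.
For $b=1,\dots,a$, let an agent be a target of depth $b$ with probability $s^b/(aM)$.
The cost is at most $(1-2/M)/s+1/M\le1$.
Serve the servable targets with $K_i^au_i(t_i,\omega)<0$, regardless of $b$.
Lemma~\ref{lem:test}, with~\eqref{eq:recover} for targets, \eqref{eq:cert} for helpers, and $g_i(t_i)\ge0$, gives
\[
 \Pi\ge\frac{s^{a+1}}{4a}\,\E\sum_i\bigl(K_i^au_i(t_i,\omega)\bigr)^--(M-1)\,\E\sum_{\text{helpers }j}K_jg_j(t_j).
\]
The last expectation is at most $\FB$, by the second inequality of Lemma~\ref{lem:test} applied to the same trade with the targets' depths changed to $0$.
Hence the first expectation is at most $4aMs^{-a-1}\FB$.
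Combine this with~\eqref{eq:pos} and $K^a(u^-)\le K^a(u^+)+(K^au)^-$.
\end{proof}

\paragraph{Step 2: mixtures of blocks.}
Let $\cW:=\{w\in\R_{\ge0}^\Omega:|w|\le1\}$, where $|w|$ is the sum of the coordinates.
For agent $i$, a vector $w\in\cW$ stands for the bundle $\frac14\sum_\omega w(\omega)x_i(\omega)\in X_i$, with price $\frac14\sum_\omega w(\omega)\,p(\omega)\cdot x_i(\omega)$.
Let $\hat v_i(\tau,w)$ and $\hat\varphi_i(\tau,w)$ be $v_i$ and $\varphi_i$ evaluated at this bundle, minus this price.
Suppose that vectors $w_i\in\cW$ are induced by \emph{deal weights} $W\ge0$, meaning that
\begin{equation}\label{eq:induce}
 w_i(\omega)=\sum_{C\ni i}\sigma_{C,i}(\omega)W(C,\omega).
\end{equation}
Then, by~\eqref{eq:shares}, the bundles form a feasible trade and the prices sum to zero.

Concavity gives $\hat v_i(\tau,w)\ge\langle w,u_i(\tau,\cdot)\rangle$.
Therefore
\[
 J_i(\tau,w):=\hat v_i(\tau,w)+\langle w,u_i^-(\tau,\cdot)\rangle
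\]
is nonnegative and concave on $\cW$.
Any such function $J$ is stable under small relative changes: for $w,w'\in\cW$ and $\varepsilon>0$,
\begin{equation}\label{eq:stable}
 |w|\le\tfrac12,\quad w'\ge(1-\varepsilon)w,\quad|w'|\le|w|+\tfrac\varepsilon2
 \quad\Longrightarrow\quad J(w')\ge(1-\varepsilon)J(w).
\end{equation}
This is trivial for $\varepsilon\ge1$.
For $\varepsilon<1$ it holds because $(w'-(1-\varepsilon)w)/\varepsilon\in\cW$.

\paragraph{Step 3: histories.}
By~\eqref{eq:cert}, $\nu_i:=M(f_i-sf_iK_i)$ is a probability vector.
Start the chain $K_i$ from $\nu_i$, and after each state continue with probability $s$.
The resulting finite path is the \emph{history} $h_i$.
Write $h_i(0)$ for its last state and $h_i(a)$ for the state $a$ steps earlier, if there is one.
Write $h_i'$ for the path without its last state, which may be empty.

The law of $h_i(0)$ is $\frac1M\nu_i(I-sK_i)^{-1}=f_i$.
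Moreover, appending a state $\tau$ to a path multiplies its probability by $sK_i(h_i(0),\tau)$.
This has two consequences.
First,
\begin{equation}\label{eq:age}
 \Pr[h_i(a)=\tau,\ h_i(0)=\tau']=s^af_i(\tau)K_i^a(\tau,\tau').
\end{equation}
Second, by~\eqref{eq:cert}, every map $w$ from histories to $\cW$ that sends the empty history to $0$ satisfies
\begin{equation}\label{eq:increment}
 \E\,K_i\hat\varphi_i\bigl(h_i(0),w(h_i)\bigr)
 =M\,\E\bigl[\hat v_i\bigl(h_i(0),w(h_i)\bigr)-\hat v_i\bigl(h_i(0),w(h_i')\bigr)\bigr].
\end{equation}

For the rest of the proof, each agent independently draws a history and is, independently of it, \emph{present} with probability $1-2/M$.
For $\ell\ge0$, the $\ell$th \emph{moving average} of a present agent is the measure
\[
 \pi_i^\ell(\tau):=\sum_{a\ge0}2^{-\ell}(1-2^{-\ell})^a\,\1\{h_i(a)=\tau\},
\]
which has mass at most $1$.
For an absent agent or an empty history, $\pi_i^\ell:=0$.
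By~\eqref{eq:age}, $\E\pi_i^\ell\le f_i$.
Passing from $h_i'$ to $h_i$ multiplies $\pi_i^\ell$ by $1-2^{-\ell}$ and adds mass $2^{-\ell}$ at $h_i(0)$.

\paragraph{Step 4: the layers.}
Layer $\ell$ executes each planned deal to the extent that its members' moving averages contain the planned types.
Its deal weights are
\begin{equation}\label{eq:layer}
 W^\ell(C,\omega):=\frac{4^{-\ell}}8\,P(\omega)\,\Gamma\bigl(C,t_C(\omega)\bigr)\prod_{j\in C}\frac{\pi_j^\ell(t_j(\omega))}{f_j(t_j(\omega))},
\end{equation}
where the damping factor $\Gamma$ prevents any agent from being overloaded.
Let $w_i^\ell$ be induced by $W^\ell$ as in~\eqref{eq:induce}.

\begin{lemma}\label{lem:layers}
One can choose $\Gamma(C,t_C)\in[0,1]$, the same for all layers and depending only on $C$, $t_C$, and the histories and presence of agents outside $C$, so that the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
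\item $w_i^\ell(\omega)=\pi_i^\ell(t_i(\omega))\,b_i^\ell(\omega)$, where $b_i^\ell$ does not depend on the history or presence of agent $i$, and $\sum_{\omega:\,t_i(\omega)=\tau}b_i^\ell(\omega)\le2^{-\ell}/4$ for every $\tau$.
In particular, $\sum_\ell|w_i^\ell|\le1/2$.
\item $\sum_{j<\ell}w_i^j\le2\cdot2^{(k+2)\ell}\,w_i^\ell$.
\item $\E w_i^0(\omega)=P(\omega)/(k2^{k+4})$.
\item $s^d\,\E\sum_i\langle w_i^\ell,(K_i^du_i^-)(h_i(0),\cdot)\rangle\le2M4^{-\ell}(d+2^\ell)\,\FB$ for every $d\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\sigma_{C,i}(t_C):=\E[\sigma_{C,i}\mid t_C]$.
For a partial profile $\xi\in\prod_j(T_j\cup\{\bot\})$, define the load
\[
 L_i(\xi):=\sum_{C\ni i}\bar\sigma_{C,i}(\xi_C),
\]
where terms involving $\bot$ are zero.
Let $\E^\ell$ denote expectation over independent $\xi_j\sim\pi_j^\ell$, with the missing mass on $\bot$.
Put
\[
 \Lambda(C,t_C):=1+\sum_{\ell\ge0}2^{-\ell-1}\sum_{i\in C}\E^\ell L_i(t_C,\xi_{-C}).
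\]

Fix $i\in C$ and average over the agents outside $C$.
Since $\E\pi_j^\ell\le f_j$ and types are independent,
\[
 \E\,\E^\ell L_i(t_C,\xi_{-C})
 \le\sum_{S:\,i\in S\subseteq C}\E\Bigl[\sum_{C':\,C'\cap C=S}\sigma_{C',i}\Bigm|t_S\Bigr]\le2^{k-1}.
\]
Thus $\E\Lambda\le k2^k$, and Jensen's inequality gives $(1-2/M)^{|C|}\E[1/\Lambda]\ge1/(k2^{k+1})$.
Let $\Gamma:=\psi/\Lambda$, where the deterministic number $\psi(C,t_C)\in(0,1]$ is chosen so that $(1-2/M)^{|C|}\E\Gamma=1/(k2^{k+1})$.
Since $\E\pi_j^0=(1-2/M)f_j$, this gives (c).

The factorization in (a) is read off from~\eqref{eq:layer}.
For the bound, Jensen's inequality gives
\[
 \Gamma(C,t_C)\le\frac{2^{\ell+1}}{\E^\ell[1+L_i(t_C,\xi_{-C})]}\le2^{\ell+1}\,\E^\ell\frac1{1+L_i(t_C,\xi_{-C})}.
\]
Hence, with $\xi_i$ fixed to $\tau$,
\[
 \sum_{\omega:\,t_i(\omega)=\tau}b_i^\ell(\omega)
 =\frac{4^{-\ell}}8\,\E^\ell\sum_{C\ni i}\bar\sigma_{C,i}(\xi_C)\Gamma(C,\xi_C)
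 \le\frac{2^{-\ell}}4\,\E^\ell\frac{L_i(\xi)}{1+L_i(\xi)}\le\frac{2^{-\ell}}4 .
\]

For (b), note that $\pi_i^j\le2^{\ell-j}\pi_i^\ell$ when $j\le\ell$.
So $W^j\le2^{(k+2)(\ell-j)}W^\ell$, and we sum over $j$.

For (d), $b_i^\ell$ is independent of agent $i$'s history and presence, and $\E b_i^\ell(\omega)\le\frac184^{-\ell}P(\omega)/f_i(t_i(\omega))$.
By~\eqref{eq:age} and Lemma~\ref{lem:neg}, the left side of (d) is at most
\[
 \frac{4^{-\ell}}8\sum_{a\ge0}2^{-\ell}(1-2^{-\ell})^a\cdot9(a+d)M\,\FB\le2M4^{-\ell}(d+2^\ell)\,\FB .\qedhere
\]
\end{proof}

The \emph{reference trade} consists of layer $0$ and all layers from $\ell_0$ on.
Write
\[
 w_i:=w_i^0+\sum_{\ell\ge\ell_0}w_i^\ell,\qquad
 Y_d:=\E\sum_iK_i^d\hat\varphi_i(h_i(0),w_i).
\]
It is essential that $w_i$ does not depend on the depth $d$.

\paragraph{Step 5: one depth at a time.}
Let $\bar\beta:=s+z/(2M)$, so that $\bar\beta\le\beta$ and $\bar\beta\le1-1/(2M)$.

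\begin{lemma}\label{lem:depth}
For $d>D$ and $\ell:=\lfloor d/(2M(k+3))\rfloor$,
\[
 \frac{\bar\beta^d}M\,Y_d\le\Pi+15M^22^{-\ell}\,\FB .
\]
\end{lemma}

\begin{proof}
Put $r:=2^{-\ell}$ and $\eta:=\bar\beta^d/M$.
We have $\ell\ge\ell_0\ge1$ and $k\eta\le\frac14e^{-d/(2M)}\le\frac14r^{k+3}$.
Independently make each present agent \emph{deep}, with depth $d$, with probability $\eta$.
The other present agents are \emph{shallow} and have depth $1$.
The cost is at most $(1-2/M)/s+1/M\le1$.

Execute the layers $j\ge\ell$ in full.
In the remaining layers of the reference trade, execute only the deals that contain a deep agent.
A deep agent receives exactly $w_i$.
So in Lemma~\ref{lem:test}, applied with types $h_i(0)$, the deep agents contribute $\eta Y_d$ net of prices.
It remains to show that the shallow agents contribute at least $-15M^2r\FB$.

A shallow agent $i$ receives $B+\Delta$.
Here $B=B_i:=\sum_{j\ge\ell}w_i^j$ is her background, and $\Delta$ comes from her deals with deep agents.
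Let $B'$ and $\Delta'$ be the same vectors computed with $h_i'$ in place of $h_i$.
Evaluate $\hat v$, $J$, and $u$ at her type $h_i(0)$.
By~\eqref{eq:increment}, her contribution, given that she is shallow, is $M$ times the expectation of
\begin{equation}\label{eq:toJ}
 \hat v(B+\Delta)-\hat v(B'+\Delta')\ \ge\ J(B+\Delta)-J(B'+\Delta').
\end{equation}
The inequality holds because $B+\Delta$ exceeds $B'+\Delta'$ only in scenarios with $t_i(\omega)=h_i(0)$, where $u^-$ vanishes.

Now condition on all histories, on who is present, and on $i$ being shallow.
This fixes $B$ and $B'$.
Each deal contains a deep agent with probability at most $k\eta$, so Lemma~\ref{lem:layers}(b) gives
\[
 \E\Delta\le\tfrac r2B,\qquad\E\Delta'\le\tfrac r2B'.
\]
The background changes slowly: by Lemma~\ref{lem:layers}(a), $B\ge(1-r)B'$ and $|B|\le|B'|+r/2$.
We apply~\eqref{eq:stable} three times.
\begin{itemize}
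\item With $\varepsilon=r+2|\Delta|$, it gives $J(B+\Delta)\ge(1-r-2|\Delta|)J(B')$.
Since $\E|\Delta|\le r/4$, we get $\E J(B+\Delta)\ge(1-\frac32r)J(B')$.
\item With $\varepsilon=r/2$, it gives $J(B')\ge(1-\frac r2)J(B'+\E\Delta')$.
By Jensen's inequality, $\E J(B'+\Delta')\le(1+r)J(B')$.
\item With $\varepsilon=r\le1/2$, it gives $J(B')\le2J(B)$.
\end{itemize}
So the conditional expectation of~\eqref{eq:toJ} is at least $-5rJ(B)$.

Finally, the backgrounds form a feasible trade, and the types $h_i(0)$ have law $f$.
Together with Lemma~\ref{lem:layers}(d) at $d=0$, this gives
\[
 \E\sum_iJ_i(h_i(0),B_i)\le\FB+\sum_{j\ge1}2M2^{-j}\,\FB\le3M\,\FB .
\]
The shallow agents therefore contribute at least $-M\cdot5r\cdot3M\FB$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
We bound $\Theta:=s^D\,\E\sum_iK_i^D\hat v_i(h_i(0),w_i)$ from both sides.
By~\eqref{eq:recover}, $\Theta=\frac1M\sum_{d>D}s^{d-1}Y_d$.
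The numbers $s^{d-1}\bar\beta^{-d}$, for $d\ge1$, are at most $2$ and sum to $1/(\bar\beta-s)=2M/z$.
Each $\ell\ge\ell_0$ arises from at most $2M(k+3)$ depths.
Hence Lemma~\ref{lem:depth} gives
\[
 \Theta\le2M\,\Pi/z+O(k^42^{-\ell_0})\,\FB .
\]

In the other direction, $K_i^D\hat v_i(\tau,w_i)\ge\langle w_i,K_i^Du_i(\tau,\cdot)\rangle$, and the right side is additive over layers.
Layer $0$ is supported on scenarios with $t_i(\omega)=h_i(0)$.
By Lemma~\ref{lem:layers}(c) and the concavity of $K_i^Dv_i$, it contributes
\[
 \frac{s^D}{k2^{k+4}}\,\E\sum_iK_i^Dv_i\bigl(t_i,\tfrac14x_i\bigr)\ge\frac{\Tail_D}{k2^{k+6}} .
\]
By Lemma~\ref{lem:layers}(d), the other layers contribute at least
\[
 -\sum_{\ell\ge\ell_0}2M4^{-\ell}(D+2^\ell)\,\FB\ge-O(k^32^{-\ell_0})\,\FB .
\]
Comparing the two bounds on $\Theta$ proves the proposition.
\end{proof}

\subsection{Applications to networks and to many goods}

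\paragraph{Capacity constraints.}
A linear constraint on net trades that holds at no trade can be treated as one more good, supplied by an operator whose valuation is zero.
Consider, for example, an electricity market with linear power flows, concave private valuations, and $L$ capacity-constrained lines.
It is a convex economy with $m=L+1$.
Its guarantee is therefore independent of the numbers of nodes, generators, and consumers.

\paragraph{Small deals.}
Section~\ref{sec:dual} and the proof of Proposition~\ref{prop:tail} use $k$ only as an integer $k\ge2$ that bounds the size of the deals in~\eqref{eq:shares}.
This gives a guarantee that does not depend on the number of goods.

\begin{corollary}\label{cor:local}
Let $k\ge2$.
Suppose that in a convex economy with any number of goods, every feasible trade has shares~\eqref{eq:shares} on deals of at most $k$ agents.
Then $\SB\ge k^{-O(k)}\FB$.
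\end{corollary}

\begin{proof}
Fix a certificate with $\Pi\le\FB$.
Take $\ell_0=\lceil c_1k\ln k\rceil$, the corresponding $D$, and $\theta=1/(2D)$.
Consider the plan that executes the first-best deals contained in a $\theta$-sample $Z$.
It has $G\ge\theta^k\FB$.
Give the members of $Z$ independent depths of law $\mu$, and make everyone else absent.
Lemma~\ref{lem:test} then gives $\Head_D\le\Pi$.
For a large absolute constant $c_1$, the last term in Proposition~\ref{prop:tail} is at most $\theta^k\FB/2$.
Hence $\FB\le O(k^22^k)(2D)^k\Pi/z$, and Lemma~\ref{lem:dual} and Proposition~\ref{prop:finite} finish the proof.
\end{proof}

The hypothesis holds, for example, if every agent either only sells a single good or only buys from a fixed list of at most $k-1$ goods.
To obtain the shares, match each buyer with one random seller of each good she buys, chosen in proportion to sales.

\section{Subsidized Economies}\label{sec:subsidy}

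\subsection{The subsidy--efficiency frontier}

\begin{theorem}\label{thm:subsidy}
For all $m\ge1$ and $\delta\ge0$,
\begin{equation}\label{eq:frontier}
 \inf_{0<z\le1}\frac{z^{m+1}+(1-z)\delta}z
 \ \le\ \gamma_m(\delta)\ \le\
 \inf_{0<z\le1}\frac{e^{-(m+1)(1-z)}+(1-z)\delta}z .
\end{equation}
Consequently, $\gamma_m(\delta)=1$ if and only if $\delta\ge m$.
For each $\lambda\in(0,1]$, $\gamma_m(\lambda m)$ is at least $\lambda(1+\ln(1/\lambda))$ and converges to this value as $m\to\infty$.
\end{theorem}

The lower bound in~\eqref{eq:frontier} needs only independent thinning.
It vanishes at $\delta=0$, which is why Section~\ref{sec:lower} is needed for unsubsidized trade.

\begin{proof}
Fix a certificate.
Give each agent depth $a\ge1$ with probability $zs^{a-1}/M$, so that she is present with probability $z$.
The cost is $z/(M(\beta-s))=1$.
Execute the first-best deals whose members are all present.
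Agent $i$ receives $\kappa_ix_i^*$, where $\E[\kappa_i\mid t]\ge z^k$.
By Lemma~\ref{lem:test} and~\eqref{eq:recover} with $D=0$,
\[
 \Pi\ge\E\sum_iv_i(t_i,\kappa_ix_i^*)\ge\E\sum_i\kappa_i\bigl(v_i(t_i,x_i^*)-p\cdot x_i^*\bigr)\ge z^k\,\FB .
\]
Lemma~\ref{lem:dual} and Proposition~\ref{prop:finite} give the lower bound.
The upper bound is Lemma~\ref{lem:hard} below.

For the consequences, write $z=1/(1+\alpha)$.
At $\delta=\lambda m$, the left expression in~\eqref{eq:frontier} is
\[
 (1+\alpha)^{-m}+\lambda m\alpha\ge e^{-m\alpha}+\lambda m\alpha\ge\lambda\bigl(1+\ln(1/\lambda)\bigr).
\]
The right expression converges to the same value if we take $\alpha=\ln(1/\lambda)/m$.
The case $\lambda=1$ gives $\gamma_m(m)=1$.
Finally, for fixed $m$ the right expression equals $1$ at $\alpha=0$ and has derivative $\delta-m$ there.
So $\gamma_m(\delta)<1$ when $\delta<m$.
\end{proof}

\subsection{Nearly tight instances}

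\begin{lemma}\label{lem:hard}
For every $z\in(0,1]$, \ $\gamma_m(\delta)\le\bigl(e^{-k(1-z)}+(1-z)\delta\bigr)/z$.
\end{lemma}

\begin{proof}
Each of $m$ sellers can supply up to one unit of her own good.
One buyer can take up to one unit of every good, in equal amounts.
A feasible trade is thus described by a common level $\kappa\in[0,1]$.
Each of these $k$ agents values level $\kappa$ at $\kappa(t_i-c_i)$.
The $t_i$ are independent exponential variables of mean $1$, and the constants $c_i$ have sum $\bar c$.
With $S:=\sum_it_i$,
\[
 \FB=\E(S-\bar c)^+\sim\frac{\bar c^{\,k-1}e^{-\bar c}}{(k-1)!}\qquad\text{as }\bar c\to\infty .
\]

By the envelope formula~\cite{Mye81} and interim IR, type $t_i$ has utility at least $\int_0^{t_i}\E[\kappa\mid t_i=a]\,da$.
The expectation of this integral is $\E\kappa$.
Total utility equals GFT plus the deficit, so $k\,\E\kappa\le\GFT+\delta\FB$.
Therefore
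\[
 z\,\GFT\le\GFT-(1-z)k\,\E\kappa+(1-z)\delta\FB
 \le\E\bigl(S-\bar c-(1-z)k\bigr)^++(1-z)\delta\FB .
\]
Divide by $z\FB$ and let $\bar c\to\infty$.
\end{proof}

Taking $\delta=0$ and $z=1/k$ gives $\gamma_m(0)\le(m+1)e^{-m}$.
This completes the proof of Theorem~\ref{thm:main}.

\paragraph{Remark.}
Suppose instead that there is one good, that $n-1$ sellers hold one unit each, and that the buyer's trade set is the nonconvex set $\{0,n-1\}$.
Then either everyone trades fully or nobody trades.
The same calculation with $k=n$ shows that no guarantee above $ne^{1-n}$ is possible.

\section{Conclusion}\label{sec:conclusion}

In quasilinear convex economies with independent private valuations, the worst-case ratio of second best to first best is $e^{-m}$ up to a polynomial factor, uniformly in the number of agents.
Up to that factor, the worst economy is the simplest one in which $m+1$ parties are all indispensable.
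Large traders, many small partners, and multi-dimensional nonlinear preferences cost at most a polynomial factor more.

Two questions remain open here.
The first is the exact value of $\gamma_m(0)$, including whether $\gamma_1(0)=1/2$.
The second is whether a simple or efficiently computable mechanism attains a guarantee that depends only on $m$.

\appendix
\section{Proof of the finite-support reduction}\label{app:finite}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Each $V_i$ is a closed subset of a separable Banach space.
So there are finite-valued Borel maps $v_i\mapsto v_i^N\in V_i$ with $\E\|v_i^N-v_i\|\to0$.
The rounded economies have independent finite-support priors, and $\FB^N\to\FB$.
For each $N$, choose a BIC and interim-IR mechanism with deficit at most $\delta\FB^N$ and $\GFT^N\ge\gamma\FB^N-1/N$.
Let $y^N$ be its trade at the profile $v^N$.

For $w\in V_i$, let $U_i^N(w)$ be the largest interim utility that valuation $w$ obtains from a report in the support.
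This function is $1$-Lipschitz, and
\begin{equation}\label{eq:limit}
 U_i^N(v_i^N)\ge0\ \text{ almost surely},\qquad
 \sum_i\E U_i^N(v_i^N)\le\GFT^N+\delta\FB^N .
\end{equation}
Hence the numbers $U_i^N(0)$ are bounded.
By a diagonal argument, along a subsequence each $U_i^N$ converges pointwise to a $1$-Lipschitz function $U_i$.
Dominated convergence gives $\E|U_i^N(v_i^N)-U_i(v_i)|\to0$.
Since $\cY$ is compact, we may also assume that $(v,y^N)$ converges in law to some $(v,y)$ with $y\in\cY$.
The map $(v_i,y_i)\mapsto v_i(y_i)$ is continuous and bounded by the integrable variable $\|v_i\|$.
Therefore $\GFT^N\to\E\sum_iv_i(y_i)\ge\gamma\FB$.

Valuation $w$ may imitate $v_i^N$.
So for every bounded continuous $g\ge0$,
\[
 \E\Bigl[g(v_i)\Bigl(U_i^N(w)-U_i^N(v_i^N)-w(y_i^N)+v_i^N(y_i^N)\Bigr)\Bigr]\ge0 .
\]
Passing to the limit shows that, for almost every $v_i$,
\[
 U_i(w)\ge U_i(v_i)+\E\bigl[w(y_i)-v_i(y_i)\mid v_i\bigr].
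\]
This holds simultaneously for a countable dense set of $w$, and hence for all $w$.

Use a regular conditional law of $y$ given $v$ as the allocation rule, and charge agent $i$ the amount $\E[v_i(y_i)\mid v_i]-U_i(v_i)$.
Her truthful utility is $U_i(v_i)$, and the last display is BIC.
The limit of~\eqref{eq:limit} gives interim IR and a deficit of at most $\delta\FB$.
\end{proof}

\end{document}
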